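# THE SIZE OF COUNTEREXAMPLES AND THE ARITY OF AXIOMS FOR DEPENDENCIES AMONG SETS IN DIRECTED ACYCLIC GRAPHS

Claude

*Autonomous unpublished manuscript*

## 1. ABSTRACT

The variables of an axiom for d-separation stand for disjoint sets of vertices of arbitrary size. Geiger [1] gave a valid axiom with n set variables and n−1 antecedents that cannot be reduced to functional-restricted axioms of smaller arity, even disjunctive ones. His counterexamples are disjoint unions of Directed Acyclic Graphs (DAGs), each with one vertex per set. We determine how large both the counterexamples and the arity can be forced to be.

First, some invalid Horn axioms in n set variables have no counterexample with fewer than $n^{(1/2-o(1))n}$ vertices, while $6\cdot n!$ vertices always suffice. Thus the worst-case size of a smallest counterexample is $2^{\Theta(n\log n)}$, and the same holds for Armstrong models. Second, when axioms may be disjunctive but may not split the n sets, the arity needed for completeness is $2^{n-\Theta(\log n)}$. Both lower bounds come from one construction, in which independency statements force a path to operate a stack.

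Section 2 gives the terminology and earlier work, and translates d-separation into conditions on words. Section 3 builds the stack and proves the bounds on size. Section 4 proves the bounds on arity. Section 5 states what remains open.

## 2. DEPENDENCY MODELS WITH SET VARIABLES

Let V be a set of n *letters*, one for each set variable.

**Definition:**

a. A *model* is a finite DAG in which every vertex carries at most one letter. A letter may be carried by any number of vertices.

b. A *statement* is an expression I(x,z,y), where x, z, y are disjoint subsets of V. A model *obeys* it if the vertices with letters in z d-separate those with letters in x from those with letters in y.

c. The *parts* of I(x,z,y) are the *elementary* statements I(u,z,v), with u∈x and v∈y. We identify I(u,z,v) with I(v,z,u).

A statement holds exactly when all its parts hold. It holds in a disjoint union of models exactly when it holds in each of them ([1], Lemma 4.1). We also use the walk form of d-separation [2]: I(x,z,y) fails if and only if some walk, possibly with repetitions, joins a vertex with a letter in x to one with a letter in y, and its inner positions are head-to-head exactly when they carry a letter of z.

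**Definition:** An *axiom over V* has the form $S\to\sigma_1\text{ or }\cdots\text{ or }\sigma_m$, where S is a set of statements and the $\sigma_i$ are statements. Its *arity* is |S|, and it is *Horn* if m=1. A *counterexample* is a model that obeys S and none of the $\sigma_i$. An axiom without counterexamples is *valid*. If $S\to\sigma$ is valid, σ is a *consequence* of S. An *Armstrong model* of S obeys exactly the consequences of S.

Disjoint unions give every S an Armstrong model, in line with Fagin's general theory [3]. Geiger used these unions to prove his Theorem 4.1, whose proof gives a linear lower bound on arity. The irreducible rules of Studený [4] for conditional independence, and of Sullivant [5] for Gaussian independence, also have linear arity. Li [6] showed that universal clauses cannot characterize DAG models, which is a different question from deriving consequences. Geiger, Paz and Pearl [7] showed that a network with hidden variables may need exponentially many statements in a probabilistic basis. That result measures a generating set, not a single inference. We know of no published superlinear lower bound on either quantity studied here.

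What distinguishes sets from single vertices is that a path may return to the same set many times. It therefore spells an arbitrary word over V.

**Definition:** A *window* of a word is a factor whose two ends are different letters u and v, and which contains neither of them inside. Its *content* is the set of letters inside it.

For a word w and a set $W\subseteq V$, define a model D(w,W) with one vertex for each position of w, carrying the letter at that position. For consecutive positions p and p+1, draw $p\to p+1$ if the letter at p is not in W. Otherwise add a vertex without a letter, with arrows into p and p+1. The result is a path. Its head-to-head nodes are the inner positions with letters in W, and they have no children. Taking a shortest unblocked subpath gives:

**(2.a)** D(w,W) violates I(u,z,v) if and only if w has a window with ends u, v whose content R satisfies $R\cap z=R\cap W$.

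We write D(w) for the directed path D(w,∅).

**Lemma 2.1:** If a model D violates the elementary statement I(a,W,b), then there is a word w of length less than $3\cdot n!$ such that D(w,W) violates I(a,W,b) and obeys every statement that D obeys.

**Proof:** Take a walk witnessing the violation, and let w list its letters. A window of w with ends u, v and $R\cap z=R\cap W$ comes from a subwalk witnessing that D violates I(u,z,v). Also, w has a window with ends a, b. By (2.a), w has all the required properties except possibly the bound on length.

The *record* of a prefix lists its distinct letters in order of their last occurrence (compare [8]). The record and the next letter determine the next record. They also determine the ends and contents of all windows ending at that letter. If two nonempty prefixes have the same record, delete the letters by which they differ. This preserves the first and last letters and creates no new combination of ends and content. There are fewer than $e\cdot n!$ records, so repeated deletion gives the bound. □

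A *requirement* on two letters u, v is a family of subsets of $V\setminus\{u,v\}$ that is closed under supersets. A word *meets* it if every window with ends u, v has its content in the family. We describe a requirement by saying what must occur between u and v. Any factor from u to v contains such a window, so the description applies between any two occurrences of these letters.

Translate a requirement into the statements $I(u,V\setminus(R\cup\{u,v\}),v)$, one for each R outside the family. Let S be the translation of a list of requirements. Fix letters a and b. A *solution* is a word that meets the requirements, begins with a, ends with b, and contains no other a or b. Then:

**(2.b)** D(w) obeys S if and only if w meets the requirements.

**(2.c)** Every counterexample to $S\to I(a,\emptyset,b)$ contains a path whose letters spell a solution.

The first assertion follows from (2.a). For the second, take a shortest path from letter a to letter b without head-to-head nodes. A window failing a requirement would give an unblocked subpath violating a member of S.

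## 3. NON-EXISTENCE OF SMALL COUNTEREXAMPLES

**THEOREM 3.1**

a. Every invalid Horn axiom over n letters has a counterexample with fewer than $6\cdot n!$ vertices. Every set of statements has an Armstrong model with at most $n^2 2^n n!$ vertices.

b. For every large n there is an invalid axiom $S\to I(a,\emptyset,b)$ over n letters whose counterexamples all have at least $n^{(1/2-o(1))n}$ vertices. In particular, every Armstrong model of S is that large.

Part (a) follows from Lemma 2.1. For the Armstrong model, take the disjoint union of one counterexample for each elementary statement that is not a consequence.

Part (b) takes three lemmas. Lemmas 3.2 and 3.3 show that requirements can simulate a stack. A stack entry is stored as a set of letters that cannot reappear until the entry is popped. Lemma 3.4 lets many entries share the same letters, so that the stack holds about $\frac12 n\log_2 n$ bits. We then make the stack count.

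Since a path can be retraced, the simulated machine is symmetric, as in Lewis and Papadimitriou [9].

**Definition:** A *stack graph* has disjoint vertex sets $Q_0,\dots,Q_T$, where $T\ge1$ and $|Q_0|=|Q_T|=1$. Each *level* $j=1,\dots,T$ has a finite *pool* $C_j$ of *cells*, a number $k_j$, and a set of edges (p,K,q) with
$$p\in Q_{j-1},\qquad q\in Q_j,\qquad K\subseteq C_j,\qquad |K|=k_j .$$
Pools may overlap. We require $C_1=C_T=\emptyset$ and put $C_0=C_{T+1}=\emptyset$.

A *run* is a walk from $Q_0$ to $Q_T$ that starts with an empty stack. Going up an edge pushes its label K. Going down an edge is allowed only if its label is on top of the stack, and pops that label. A stack $(K_1,\dots,K_j)$ is *coherent* if $K_i\cap C_{i'}\subseteq K_{i'}$ whenever $i<i'\le j$. A run is coherent if all its stacks are.

Suppose that $|Q_j|\le2^r$ for all j, where $r\ge1$. We use the following letters, and allow extra letters as well.

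- Three letters a, b, c, and *markers* $h_0,\dots,h_T$.
- For each cell γ, two letters $\gamma^0,\gamma^1$ of its own, with superscripts read modulo 2, and a *tag* $\gamma^*$. Cells may share a tag, provided that no two cells in the same set $C_{j-1}\cup C_j$ do.
- Two *registers*, numbered 0 and 1, each consisting of r pairs of *opposite* letters. The vertices of $Q_j$ receive distinct *codes*. A code has one letter from each pair of register j mod 2.

The requirements are:

**(3.a)** Between a and $h_j$, for j>0, there is $h_0$. Between a and b there is $h_T$. Between a marker and b there is c. Between a register letter and c there is $h_T$.

**(3.b)** Between two different markers there are all markers of intermediate index.

**(3.c)** Between $h_{j-1}$ and $h_j$ there are, for some edge (p,K,q) of level j, the codes of p and q, the tags of all cells in K, and the letters $\gamma^0$ for all $\gamma\in C_j\setminus K$.

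**(3.d)** Between $\gamma^*$ and either $\gamma^0$ or $\gamma^1$ there is a marker.

**(3.e)** Between opposite letters of register ρ there is $h_0$, or a marker $h_j$ with $j\not\equiv\rho\pmod 2$.

**(3.f)** For $\gamma\in C_j\cup C_{j+1}$, between $h_j$ and $\gamma^j$ there is $\gamma^{j+1}$ or $h_{j-1}$.

Requirement (3.f) is vacuous for j=0 and j=T. A *crossing* of level j is a factor with ends $h_{j-1}$ and $h_j$ and no marker inside. It is *upward* if it starts with $h_{j-1}$, and *downward* otherwise.

**Lemma 3.2:** The crossings of any solution of (3.a)–(3.f) can be assigned edges that form a run. If $(K_1,\dots,K_T)$ is its final stack and $\gamma\in K_j$, then neither $\gamma^0$ nor $\gamma^1$ occurs after the last $h_{j-1}$.

**Proof:** By (3.a), $h_T$ occurs and the first marker is $h_0$. By (3.b), the indices of successive markers differ by at most one. Assign to each crossing an edge given by (3.c). The last crossing contains a register letter, and c occurs after the last marker. There is an $h_T$ between these two letters, so the last marker is $h_T$.

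Suppose one crossing ends with $h_j$, so that the next begins with $h_j$. Only copies of this marker separate their interiors. If j>0, (3.e) forces the two edges to have the same vertex in $Q_j$. If j=0, there is only one such vertex. Hence the edges form a walk from $Q_0$ to $Q_T$.

Now take an upward crossing of level j with label K, and let γ∈K. Consider the stretch from its initial $h_{j-1}$ to the next $h_{j-1}$, or to the end of the word if there is none. All markers inside the stretch have index at least j. We claim that the stretch contains neither $\gamma^0$ nor $\gamma^1$. The crossing itself contains neither, by (3.d). Consider a first occurrence after it.

*Case 1:* The letter is $\gamma^j$. Requirement (3.f) for $h_j$ demands an earlier $\gamma^{j+1}$ or $h_{j-1}$ inside the stretch. There is none.

*Case 2:* The letter is $\gamma^{j-1}$. Requirement (3.f) for $h_{j-1}$ demands an earlier $\gamma^j$ or $h_{j-2}$ inside the stretch. There is none.

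This proves the claim. The matching downward crossing, if there is one, lies in the stretch. If its label is K′, it contains $\gamma^0$ for all $\gamma\in C_j\setminus K'$. So $K\subseteq K'$, and equality follows because the sizes agree. Thus the walk is a run. The last assertion is the claim applied to the crossing that starts at the last $h_{j-1}$. □

For the converse, we *spell* a coherent run. Consider a step along an edge $(p,K_j,q)$, with stack $(K_1,\dots,K_j)$ at its upper end. Put
$$\Lambda=(C_{j-1}\cup C_j)\setminus(K_1\cup\dots\cup K_j).$$
An upward step is spelled
$$h_{j-1},\ \ (\gamma^j)_{\gamma\in\Lambda},\ \ (\gamma^{j+1})_{\gamma\in\Lambda},\ \ (\gamma^*)_{\gamma\in K_j},\ \ \text{code of }p,\ \ \text{code of }q,\ \ h_j .$$
A downward step is spelled in reverse. Consecutive steps share their common marker.

**Lemma 3.3:** Let ω spell a coherent run. Let $u_1,\dots,u_s$ be letters other than a, b, c and the markers. Let $v_1,\dots,v_{s'}$ be tags, extra letters, or letters $\gamma^0,\gamma^1$ of cells that belong to no entry of the final stack. Then
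$$a\ \ h_0u_1\cdots h_0u_s\ \ \omega\ \ v_1h_T\cdots v_{s'}h_T\ \ c\,b$$
is a solution of (3.a)–(3.f). Either list may be empty.

**Proof:** Requirements (3.a) and (3.b) are immediate. The windows in (3.c) are the spelled steps, and coherence gives $C_j\setminus K_j\subseteq\Lambda$. For (3.d), no cell of Λ shares a tag with a cell of $K_j$, and each $u_i$ or $v_i$ stands alone between markers.

For (3.e), take two letters of register ρ with no marker of the required kind between them. They lie in one step, or in two consecutive steps that meet at a marker of parity ρ. So they belong to the same code and are not opposite.

For (3.f), take a window with ends $h_j$ and $\gamma^j$ that contains no $h_{j-1}$, and read it starting from $h_j$.

*Case 1:* It starts in a step of level j. It stays in that step, where $\gamma^{j+1}$ is nearer to $h_j$ than $\gamma^j$ is.

*Case 2:* It starts in a step of level j+1. The first j+1 stack entries are the same throughout the window. The letter $\gamma^j$ belongs to a step of level at least j+1, or is some $v_i$. Either way, γ belongs to none of these entries. Since $\gamma\in C_j\cup C_{j+1}$, it belongs to the set Λ of the first step. Read from $h_j$, that step presents $\gamma^{j+1}$ before $\gamma^j$. □

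The next lemma gives a write-once memory code in the sense of Rivest and Shamir [10], with a restriction on the cells that may be written.

**Lemma 3.4:** Suppose $f\le m$ and $\binom f\kappa\ge2mM$. The subsets of an m-element set can be given M colours so that the following holds. For all disjoint subsets K, F with $|F|\ge f$, every colour appears on some $K\cup J$ with $J\subseteq F$ and $|J|=\kappa$.

**Proof:** Colour independently and uniformly. A given choice of K, F and a colour fails with probability at most $(1-1/M)^{\binom f\kappa}\le e^{-2m}$. There are at most $3^mM\le6^m$ choices, and $6<e^2$. □

**Proof of Theorem 3.1(b):** Put
$$\kappa=\lceil\log_2n\rceil,\quad N=\Big\lfloor\frac n{2\kappa+4}\Big\rfloor,\quad f=\Big\lceil\frac N\kappa\Big\rceil,\quad g=\Big\lfloor\frac{N-f}\kappa\Big\rfloor,\quad H=\kappa g,\quad M=\Big\lfloor\frac1{2N}\binom f\kappa\Big\rfloor .$$
Then $H=(1-o(1))N$ and $\log M=(1-o(1))\kappa\log n$. Hence $M^H=n^{(1/2-o(1))n}$.

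Take κ disjoint groups of N cells. Colour the subsets of each group with $0,\dots,M-1$ by Lemma 3.4. The odd-numbered groups share one set of N tags, and the even-numbered groups share another. Let T=H+2. On levels $2,\dots,H+1$, each group in turn is the pool for g consecutive levels, with label sizes $\kappa,2\kappa,\dots,g\kappa$.

For $1\le j\le H$, put vertices $(j,0),\dots,(j,M)$ in $Q_j$. Put in $Q_{H+1}$ a single vertex named both (H+1,0) and (H+1,M). Join $Q_0$ to (1,0), with label ∅. For $1\le j\le H$ and every possible label K of level j+1, with colour i, add the edges
$$\big((j,i),K,(j+1,0)\big),\qquad\big((j,i+1),K,(j+1,M)\big).$$
Finally add an *exit path* from (1,M) to $Q_T$, through one new vertex in each of $Q_2,\dots,Q_{H+1}$. Label it by a fixed coherent stack.

We can take $r=O(\log^2n)$. The number of letters used is then at most $2\kappa N+2N+N+O(\log^2n)\le n$. Let S be the translation of (3.a)–(3.f).

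*There is a coherent run.* To move from (j,i) to (j,i+1), push a label of colour i, move recursively from (j+1,0) to (j+1,M), and pop. Obtain the label by adding κ cells to the topmost entry from the same group, or to ∅ if there is none. At least f cells are available, so Lemma 3.4 supplies the colour. In this way we reach (1,M), and we finish along the exit path. By Lemma 3.3 and (2.b), $S\to I(a,\emptyset,b)$ is invalid.

*Every run is long.* Before it enters the exit path, a run must move from (1,0) to (1,M) without going below $Q_1$. Consider an excursion above $Q_j$ that avoids the exit path. Its first and last edges have the same label, say of colour i. Both its ends therefore lie in $\{(j,i),(j,i+1)\}$. If the ends differ, it contains a walk between (j+1,0) and (j+1,M) that does not go below $Q_{j+1}$.

A walk between (j,0) and (j,M) that does not go below $Q_j$ needs at least M excursions with different ends. Downward induction on j shows that it has at least $M^{H+1-j}$ edges. So every run has at least $M^H$ edges. By Lemma 3.2 and (2.c), every counterexample has at least $M^H$ vertices. □

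## 4. EXTENSION TO THE ARITY OF FUNCTIONAL-RESTRICTED AXIOMS

A *derivation* of σ from S is a finite proof by cases. At each step an axiom is applied to statements already obtained, and one branch is opened for each disjunct. Every branch must reach σ. Let α(n) be the least k such that, over n letters, every consequence of every S can be derived by valid axioms over V of arity at most k.

Geiger calls an axiom *functional-restricted* if the sets in its disjuncts are Boolean combinations of the sets in its antecedents. When the n sets partition the vertices, such an axiom takes statements over V to statements over V. The lower bound below invokes the validity of the applied axioms only on finitely many models, in which all vertices carry letters. Padding with isolated vertices puts these models on one fixed partitioned vertex set. The bound therefore applies to every complete system of functional-restricted axioms that hold in DAGs.

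**THEOREM 4.1**

There is a constant C such that, for all large n,
$$\frac{2^n}{n^C}\ \le\ \alpha(n)\ \le\ (1+o(1))\binom n{\lfloor n/2\rfloor}.$$

**Proof of the upper bound:** Statements can be split into parts and reassembled by axioms of arity at most two. So it suffices to bound the size of a minimal set S of elementary statements having a given consequence I(a,W,b).

For each s∈S, minimality and Lemma 2.1 give a model $D(w_s,W)$ that violates s and no other member of S. Choose a window witnessing this violation, as in (2.a). Let $Y_s$ be its content together with its two ends.

Suppose $Y_s\subseteq Y_{s'}$ and both ends of s′ lie in $Y_s$. Then the window of s contains a window with the ends of s′, whose content is a subset of the content chosen for s′. By (2.a), $D(w_s,W)$ violates s′, and hence s=s′. In particular, the sets $Y_s$ are distinct.

We finish with Lubell's permutation argument [11]. Discard those s for which $|Y_s|$ differs from n/2 by more than $n^{2/3}$. There are $o(2^n/\sqrt n)$ of them. Order V at random. For a remaining s, consider the event that $Y_s$ is an initial segment and both ends of s are among the first $\lfloor n/2-n^{2/3}\rfloor$ letters. By the previous paragraph, these events are disjoint. Each has probability at least $(1-o(1))/\binom n{\lfloor n/2\rfloor}$. □

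For the lower bound, a stack of depth O(log n) will commit a word to a set P of ℓ letters. The letters are arranged in zones of doubling size, and the cells of each zone store the portion of P that lies in the next zone. A final requirement asks for more than ℓ letters. This rules out every P, but a derivation must spend a separate antecedent on each.

**Proof of the lower bound:**

*Letters.* Put $t=2^{71}$, $\kappa_i=2^{i+6}$, $m_i=10t\kappa_i$ and $r=\lceil\log_2(n+1)\rceil$. For $1\le i\le L$, zone i has $m_i$ cells, each with its own tag. Let $Z_i$ be the set of its $3m_i$ letters. Let T=1+L(t+2).

Choose L as large as possible so that the zones, markers, registers and a, b, c use at most n letters. Then L=O(log n). The remaining letters form a set $Z_{L+1}$ of fewer than $6m_L+t+2$ extra letters. Thus $|Z_{i+1}|\le7m_i$ for every $i\le L$. The set
$$X=Z_2\cup\dots\cup Z_{L+1}$$
has n−O(log n) letters.

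Call a cell γ *free* for $P\subseteq X$ if neither $\gamma^0$ nor $\gamma^1$ is in P. Call P *good* if every zone i has at least $m_i/5=2t\kappa_i$ free cells. Zone 1 is entirely free. For a random P, the other cells are free independently with probability 1/4. By Chebyshev's inequality, zone i fails with probability at most $75/m_i$, so at least half of all P are good. Choose ℓ so that the family $\mathcal P$ of good sets of size ℓ satisfies
$$|\mathcal P|\ge\frac{2^{|X|}}{2(n+1)}=2^{n-O(\log n)}.$$

*The stack graph.* A level is *idle* if its pool is empty. Level 1 is idle. Then, for $i=L,L-1,\dots,1$, there are t levels whose pool is zone i, with label sizes $\kappa_i,2\kappa_i,\dots,t\kappa_i$, followed by two idle levels.

Partition $Z_{i+1}$ into blocks $X_j$ of size at most $70\kappa_i$, one for each of the t levels j of zone i. We have
$$\binom{t\kappa_i}{\kappa_i}\ge t^{\kappa_i}\ge2m_i\,2^{70\kappa_i}.$$
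So Lemma 3.4, with $f=t\kappa_i$, gives a colouring $\chi_j$ of the subsets of $C_j$ whose colours are the subsets of $X_j$. On idle levels put $X_j=\emptyset$ and $\chi_j(\emptyset)=\emptyset$.

Let $Q_0=\{0\}$ and $Q_T=\{\ell\}$, and let every other $Q_j$ be a copy of $\{0,\dots,n\}$. Level j has all edges $(p,K,p+|\chi_j(K)|)$ whose ends exist. During a run, the current vertex is the sum of the numbers $|\chi_j(K_j)|$ over the current stack.

Add the following requirements to (3.a)–(3.f), and let S be the translation of the whole list.

**(4.a)** For $v\in X_j$, between $h_{j-1}$ and v there is $h_{j-2}$, or there are all letters $\gamma^0$ with $\gamma\in C_j\setminus K$, for some $k_j$-subset K of $C_j$ with $v\in\chi_j(K)$.

**(4.b)** Between $h_{T-1}$ and b there are more than ℓ distinct letters of X.

*Step 1: I(a,∅,b) is a consequence of S.* Suppose a solution exists, and take the final stack given by Lemma 3.2. After the last $h_{j-1}$ there is no $h_{j-2}$, and no $\gamma^0$ with $\gamma\in K_j$. If $v\in X_j$ occurs there, the set K in (4.a) contains $K_j$ and hence equals it. So $v\in\chi_j(K_j)$. At most $\sum_j|\chi_j(K_j)|=\ell$ letters of X can therefore follow the last $h_{T-1}$. This contradicts (4.b), and (2.c) completes the step.

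*Step 2: a word for each $P\in\mathcal P$.* Choose labels $K_1,\dots,K_T$ in order, with $\chi_j(K_j)=P\cap X_j$. Within zone i, start from ∅ and add $\kappa_i$ free cells at each level. At least $t\kappa_i$ free cells are always available, so Lemma 3.4 permits this choice. The labels give a coherent run that only goes upward.

Let $w_P$ be the word of Lemma 3.3 for this run, where the first list contains all letters allowed in it and the second list is P. Every letter other than a and b occurs inside $w_P$.

This word also meets (4.a). An occurrence of $v\in X_j$ before the second list lies in the first list or, because of the two idle levels, in a step of level at most j−2. So $h_{j-2}$ separates it from $h_{j-1}$. An occurrence in the second list has $v\in\chi_j(K_j)$, and the step of level j supplies the required letters. Thus $w_P$ fails only (4.b).

*Step 3: a model of S.* Let $D^*$ be the disjoint union of the paths D(w) for the following words:

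1. every $w_P$ with its last letter removed;
2. the words $ub$, where u is neither a, b nor a marker;
3. the words $h_j\,c\,b$, where $j\ne T-1$;
4. for distinct $P,P'\in\mathcal P$, the suffix of $w_P$ that starts at $h_{T-1}$, with the list P replaced by $P\cup P'$.

All these words meet the requirements. For the fourth kind, note that $|P\cup P'|>\ell$. Also, the last two levels are idle, so (3.f) and (4.a) impose nothing on $h_{T-1}$ or $h_T$. Hence $D^*$ obeys S.

Let Σ consist of the statements that hold in $D^*$ and do not have I(a,∅,b) as a part. Then $S\subseteq\Sigma$.

*Step 4: a member of Σ fails in at most one $D(w_P)$.* Suppose its part I(u,z,v) fails in $D(w_P)$. This part holds in $D^*$, so the words of the first kind force one end to be b. Say v=b.

If u=a, the window contains every other letter. Then z=∅, which the definition of Σ excludes. The words of the second kind now force u to be a marker. The window contains c, so c∉z, and the words of the third kind force $u=h_{T-1}$.

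Thus z avoids the content of the window from $h_{T-1}$ to b in $w_P$. If the same member of Σ failed in another $D(w_{P'})$, then z would avoid both contents. A word of the fourth kind would then violate $I(h_{T-1},z,b)$, which is a contradiction.

*Step 5: no derivation has small arity.* Apply a valid axiom to fewer than $|\mathcal P|$ members of Σ. By Step 4, some $D(w_P)$ obeys all these antecedents. So does the disjoint union of $D^*$ and $D(w_P)$, which must therefore obey one of the disjuncts. That disjunct holds in $D^*$. It cannot have the part I(a,∅,b), since this part fails in $D(w_P)$. Hence it belongs to Σ.

Every proof by cases from S with such axioms thus has a branch that stays in Σ and never reaches I(a,∅,b). By Step 1, $\alpha(n)\ge|\mathcal P|$. □

## 5. CONCLUSIONS

The linear arity in Geiger's theorem on functional-restricted axioms can be raised to $2^n$ divided by a polynomial, and no further than the order $2^n/\sqrt n$. His disjoint-union method extends to every set of statements, but its components may need $2^{\Theta(n\log n)}$ vertices instead of n. This exceeds every polynomial in the total number of statements over n letters, which is at most $4^n$. Both lower bounds also hold for separation in undirected graphs, because (2.b), (2.c) and the rule for disjoint unions hold there for undirected paths.

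Two gaps remain. The constant in the exponent of Theorem 3.1 lies between 1/2 and 1. The constant C supplied by our proof of Theorem 4.1 is very large, and we have not tried to reduce it. Theorem 4.1 concerns derivations that keep the given sets intact, so it makes no claim about Geiger's conjecture on unrestricted disjunctive axioms.

## REFERENCES

[1] D. Geiger. The non-axiomatizability of dependencies in directed acyclic graphs. Technical Report R-83, CSD-870048, UCLA, 1987.

[2] M. Studený. Bayesian networks from the point of view of chain graphs. Proc. UAI, 1998.

[3] R. Fagin. Horn clauses and database dependencies. JACM 29 (1982).

[4] M. Studený. Conditional independence relations have no finite complete characterization. Transactions of the 11th Prague Conference, vol. B, Kluwer, 1992.

[5] S. Sullivant. Gaussian conditional independence relations have no finite complete characterization. arXiv:0704.2847.

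[6] S. Li. Causal models have no complete axiomatic characterization. arXiv:0804.2401.

[7] D. Geiger, A. Paz, J. Pearl. On testing whether an embedded Bayesian network represents a probability model. Proc. UAI, 1994. arXiv:1302.6809.

[8] Y. Gurevich, L. Harrington. Trees, automata, and games. Proc. STOC, 1982.

[9] H. Lewis, C. Papadimitriou. Symmetric space-bounded computation. Theoretical Computer Science 19 (1982).

[10] R. Rivest, A. Shamir. How to reuse a "write-once" memory. Information and Control 55 (1982).

[11] D. Lubell. A short proof of Sperner's lemma. J. Combinatorial Theory 1 (1966).
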